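# PAC Off-Policy Prediction of Discounted Returns: The Optimal Trade-off between Coverage and Oracle Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

For contextual bandits, Wan, Li and Wu (2025) constructed probably approximately correct (PAC) off-policy prediction intervals that have coverage error of order $n^{-1/2}$ and converge to the oracle interval. They asked for an extension to sequential decisions. We determine how far such an extension can go. With discount factor $\gamma$ and one-step policy ratios bounded by $B$, both properties can be guaranteed if and only if $B\gamma<1$. More generally, we find the smallest coverage error compatible with a given distance to the oracle, up to constant factors. The lower bound applies to every PAC procedure, in an environment with i.i.d. rewards. An algorithm with slightly randomized endpoints attains it, and this randomization cannot in general be dropped. We also identify the quantity that replaces $B$ for a given pair of policies, whose ratio may be unbounded.

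## 1 Introduction

In chronic care, marketing and recommendation, a policy acts on the same individual many times, and the outcome of interest accumulates over these actions. A new policy must usually be assessed from trajectories logged under an older one. When individual outcomes matter, the assessment should include a prediction interval (PI) for the return, and its coverage should hold for the data set actually collected.

For a single decision, the PACOPP algorithm of Wan et al. (2025) provides such intervals by combining rejection sampling with conformal calibration. It is PAC valid in finite samples. Its miscoverage is within $O_{\mathbb P}(n^{-1/2})$ of the nominal level (their Corollary 4), and it approaches the oracle quantile interval (their Theorem 5). The authors leave open how to use the data more fully and how to treat sequential problems.

The one-step rate is now known to be optimal (Pournaderi, 2026; Isaev et al., 2026). Those results rely on a likelihood ratio between test and calibration data. Over an infinite horizon the two trajectory laws are typically mutually singular, so no such ratio exists. Discounting does make late actions less important, and it allows root-$n$ estimation of the expected return when $B\gamma^2<1$. We show that prediction requires more, because a very late reward can still move the return across an endpoint of the interval.

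The paper makes two contributions.

(i) Methodologically, we propose Telescoping Off-Policy Prediction (TOPP). It reweights a trajectory only while its coverage remains undecided. TOPP is PAC valid in every environment with rewards in $[0,1]$, and it reads $O(\log n)$ steps of each trajectory.

(ii) Theoretically, we prove a matching lower bound for all procedures. When $B\gamma\ge1$, the two efficiency properties of PACOPP conflict, and we determine their trade-off, including the logarithms at its two phase transitions. The optimal rates for distance to the oracle and for excess length follow, and they differ when $B\gamma>1$.

Section 2 sets up the problem and Section 3 states the results. Section 4 works out examples, Section 5 discusses earlier work, and Section 6 concludes. Proofs are in the Appendix.

## 2 Problem Formulation

An *environment* consists of a law for the initial state $S_0$ and a kernel generating $(R_t,S_{t+1})$ from $(S_t,A_t)$, with $R_t\in[0,1]$. For a discount factor $\gamma\in(0,1)$, define the return and its partial sums by
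$$G=(1-\gamma)\sum_{j\ge0}\gamma^jR_j,\qquad G_t=(1-\gamma)\sum_{j<t}\gamma^jR_j .$$
The intervals $[G_t,G_t+\gamma^t]\subseteq[0,1]$ are nested and contain $G$.

The behavior policy $\pi_b$ and the target policy $\pi_e\ll\pi_b$ are known. They induce trajectory laws $\mathbb P_b$ and $\mathbb P_e$. Put $w(s,a)=\frac{\pi_e}{\pi_b}(a|s)$ and $W_t=\prod_{j<t}w(S_j,A_j)$. Until Section 3.4 we assume $w\le B$ for some $B>1$, and we write
$$p=\frac{\log B}{\log(1/\gamma)} .$$
Thus $p<1$ means $B\gamma<1$, and $p<2$ means $B\gamma^2<1$.

The data $\mathcal D$ consist of $n$ independent trajectories from $\mathbb P_b$, together with any random numbers used in fitting. A procedure outputs a jointly measurable set $\hat C(s,u)\subseteq\mathbb R$. It is evaluated at the test state $S_0$ and a fresh variable $U\sim\mathrm U[-1,1]$. The output is *nonrandomized* if it ignores $U$, as PACOPP does. Its miscoverage is
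$$L(\hat C)=\mathbb P_e[G\notin\hat C(S_0,U)\mid\mathcal D].$$

**Definition 2.1** (cf. Vovk, 2013; Park et al., 2020). For $\epsilon,\delta\in(0,1)$, a procedure is *$(\epsilon,\delta)$-PAC* if $\mathbb P[L(\hat C)\le\epsilon]\ge1-\delta$ in every environment.

Let $C^{\rm or}(s)$ be the interval between the $\epsilon/2$ and $1-\epsilon/2$ quantiles of $G$ given $S_0=s$ under $\mathbb P_e$. With $\mathcal L$ denoting Lebesgue measure, the *distance to the oracle* and the *excess length* are
$$d(\hat C)=\mathbb E[\mathcal L(\hat C\,\triangle\,C^{\rm or})\mid\mathcal D],\qquad \ell(\hat C)=\mathbb E[\mathcal L(\hat C)-\mathcal L(C^{\rm or})\mid\mathcal D].$$

An environment is *regular* if $S_0$ is constant and, under $\mathbb P_e$, $G$ has a bounded density that is positive and Lipschitz near both endpoints of $C^{\rm or}$. Fixing $S_0$ separates the cost of sequential decisions from that of quantile regression. Throughout, $B,\gamma,\epsilon,\delta$ are fixed, and the positive constants $c,C$ may depend on them.

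## 3 The TOPP Algorithm and Its Optimality

All our bounds involve one rate function. For $\eta\in[0,1]$, set
$$\omega_t=\max(\eta,\gamma^t),\qquad h=\min\{t\ge0:B^t\ge n\omega_t\},\qquad r_n(\eta)^2=\frac1n\sum_{t=0}^h\frac{B^t\gamma^{2t}}{\omega_t}. \tag{1}$$
The last summand shows that $\gamma^h\le r_n(\eta)$. With $\bar\eta=\max(\eta,n^{-1/(1+p)})$, Appendix A.1 shows that, uniformly in $n$ and $\eta$,
$$r_n(\eta)\asymp\begin{cases}n^{-1/2},&p<1,\\ \sqrt{\log(e/\bar\eta)/n},&p=1,\\ \sqrt{\bar\eta^{\,1-p}/n},&1<p<2,\\ \sqrt{\log(en\bar\eta^3)/(n\bar\eta)},&p=2,\\ (n\bar\eta)^{-1/p},&p>2.\end{cases}\tag{2}$$

### 3.1 Telescoping Procedure

Fix a score $\sigma(s,y)$ that is 1-Lipschitz in $y$ and satisfies $|\sigma|\le1$ for $y\in[0,1]$. It may be fitted on separate data. Examples are $\pm y$ and the score $\max\{\hat q_{\rm lo}(s)-y,\,y-\hat q_{\rm up}(s)\}$ used by PACOPP, with quantile estimates in $[0,1]$. Define
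$$C_\tau(s)=\{y:\sigma(s,y)\le\tau\},\qquad Y=\sigma(S_0,G),\qquad Y_t=\max_{y\in[G_t,G_t+\gamma^t]}\sigma(S_0,y).$$
The worst-case score $Y_t$ is nonincreasing in $t$, and $Y\le Y_t\le Y+\gamma^t$.

Our candidate sets are $C_{\tau+\eta U}$. With $\phi_\tau(y)=\mathbb P(y\le\tau+\eta U)$, their coverage is $F_\eta(\tau)=\mathbb E_e\phi_\tau(Y)$. From each logged trajectory we compute
$$Z(\tau)=\phi_\tau(Y_0)+\sum_{t=1}^hW_t\,[\phi_\tau(Y_t)-\phi_\tau(Y_{t-1})].\tag{3}$$
A late increment vanishes unless the score is near the threshold, and randomization makes the remaining late increments small. The next proposition quantifies both effects (proof in Appendix A.2).

**Proposition 1.** *In every environment, $Z(\tau)\ge0$ and $\mathbb E_bZ(\tau)\le F_\eta(\tau)$. If $Y$ has a density bounded by $M$ under $\mathbb P_e$, then*
$$\mathbb E_bZ(\tau)\ge F_\eta(\tau)-Mr_n(\eta),\qquad \mathbb E_bZ(\tau)^2\le(2+2MB)\,n\,r_n(\eta)^2 .$$

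### 3.2 TOPP with a Bounded Ratio

**Algorithm.** Given $\eta$, TOPP has three steps.

**(1) Set the resolution.** Put $r=r_n(\eta)$ and $\lambda=1/(nr)$. Form the grid $\{2,2-r,2-2r,\dots\}\cap[-2,2]$.

**(2) Test the candidates.** Let $Z_i(\tau)$ be (3) for trajectory $i$. A grid value $\tau$ *passes* if
$$\sum_{i=1}^n\log(1+\lambda Z_i(\tau))\ge n\lambda(1-\epsilon)+\log(1/\delta).$$

**(3) Select the threshold.** Let $\hat\tau$ be the smallest grid value that passes together with all larger ones, or $\hat\tau=2$ if there is none. Output $\hat C=C_{\hat\tau+\eta U}$.

Validity requires no regularity (proof in Appendix A.3).

**Theorem 1.** *TOPP is $(\epsilon,\delta)$-PAC for every $n\ge1$ and $\eta\in[0,1]$.*

Efficiency holds under a density condition on the score (proof in Appendix A.4).

**Theorem 2.** *Suppose that under $\mathbb P_e$ the score $Y$ has a density that is at most $M$ everywhere and at least $m>0$ on $[\tau^*-\rho,\tau^*+\rho]$, where $F_0(\tau^*)=1-\epsilon$. Let $\eta\le\rho/4$, and let $\tau_\eta$ solve $F_\eta(\tau_\eta)=1-\epsilon$. Then for all $n\ge1$ and $x\ge0$,*
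$$\mathbb P\big[|\hat\tau-\tau_\eta|+|L(\hat C)-\epsilon|>x\,r_n(\eta)\big]\le Ce^{-cx},$$
*where $c,C$ depend on the environment only through $M,m,\rho$. Moreover, $|\tau_\eta-\tau^*|\le\eta$. If the density is Lipschitz on $[\tau^*-\rho,\tau^*+\rho]$, then $|\tau_\eta-\tau^*|=O(\eta^2)$.*

For the PACOPP score, the output is therefore within $O_{\mathbb P}(\eta+r_n(\eta))$ of the exactly calibrated interval $C_{\tau^*}(s)$ at every test state.

In a regular environment no fitted quantiles are needed. *Two-sided TOPP* runs the algorithm with the scores $y$ and $-y$, each at levels $(\epsilon/2,\delta/2)$, and intersects the outputs. It is $(\epsilon,\delta)$-PAC by a union bound. For sufficiently small $\eta$, with probability tending to one its endpoints cross for no value of $U$, so the two tail errors add. Since $\mathbb EU=0$, Theorem 2 gives
$$L(\hat C)-\epsilon=O_{\mathbb P}(r_n(\eta)),\qquad d(\hat C)=O_{\mathbb P}(\eta+r_n(\eta)),\qquad \ell(\hat C)=O_{\mathbb P}(\eta^2+r_n(\eta)).\tag{4}$$

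### 3.3 Lower Bounds

Take two actions, with $\pi_e(1|s)=1$ and $\pi_b(1|s)=1/B$. Let the state be the history of actions and rewards, starting from the empty history. This state can be encoded measurably by one real number.

In the environment $\mathcal M_0$, the rewards are i.i.d. $\mathrm{Beta}(2,2)$, whatever the actions. This environment is regular, and we write $f$ for its return density. The actions have no effect in $\mathcal M_0$, but a PAC procedure must allow for effects that the data cannot exclude. Our main result gives the cost of doing so (proof in Appendix A.5).

**Theorem 3.** *There are $c,\eta_0>0$ and $n_0$ such that, for all $n\ge n_0$, $\eta\in[0,\eta_0]$ and $\alpha\in(0,1]$, every $(\epsilon,\delta)$-PAC procedure satisfies, in $\mathcal M_0$,*
$$\mathbb P\big[d(\hat C)\le\eta\ \text{ and }\ L(\hat C)>\epsilon-c\,\alpha\,r_n(\eta)\big]\le\delta+\alpha .$$

The procedure may read the entire infinite trajectories and output arbitrary randomized sets. By Theorem 3 and (4), $r_n(\eta)$ is the optimal order of coverage error at distance of order $\eta$ from the oracle, for $r_n(0)\le\eta\le\eta_0$. The consequences are as follows (proof in Appendix A.6).

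**Corollary 4.** *Let $\delta<1/2$. Consider guarantees for PAC procedures that hold for all policies with $w\le B$ and all regular environments.*

*(a) The guarantees $L(\hat C)-\epsilon=O_{\mathbb P}(n^{-1/2})$ and $d(\hat C)=o_{\mathbb P}(1)$ can hold together if and only if $B\gamma<1$.*

*(b) The optimal rates for distance and for excess length are:*

| | $p<1$ | $p=1$ | $1<p<2$ | $p=2$ | $p>2$ |
|---|---|---|---|---|---|
| $d(\hat C)$ | $n^{-1/2}$ | $(\log n/n)^{1/2}$ | $n^{-1/(1+p)}$ | $n^{-1/3}$ | $n^{-1/(1+p)}$ |
| $\ell(\hat C)$ | $n^{-1/2}$ | $(\log n/n)^{1/2}$ | $n^{-2/(3+p)}$ | $(\log n/n)^{2/5}$ | $n^{-2/(1+2p)}$ |

*Two-sided TOPP attains each rate with a suitable $\eta$. In $\mathcal M_0$, every PAC procedure exceeds a constant multiple of each rate with probability bounded away from zero, for all large $n$.*

For comparison, the unbiased value estimator $(1-\gamma)\sum_t\gamma^tW_{t+1}R_t$ has $L^2$ norm at most $\sum_t\gamma^tB^{(t+1)/2}$, which is finite for $p<2$. When $1\le p<2$, evaluation is thus possible at the parametric rate while PAC prediction is not.

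When $p>1$, randomization at test time is needed to improve polynomially on the coverage error $r_n(0)$ (proof in Appendix A.7).

**Theorem 5.** *Use the policies of Theorem 3. There is $c>0$ such that the following holds for all large $n$. For every procedure that outputs a nonrandomized interval, there is an environment with constant $S_0$ and target return density between $f/2$ and $3f/2$ in which*
$$\mathbb P\big[|L(\hat C)-\epsilon|\ge c\,n^{-1/(1+p)}/\log n\big]\ge1/2 .$$

The coverage bound in (4) is uniform over these environments. For example, if $1<p<2$, a small fixed $\eta$ gives coverage error $O_{\mathbb P}(n^{-1/2})$ in all of them.

### 3.4 TOPP with a General Pair of Policies

The supremum $B$ may be pessimistic or infinite. Define
$$\mu(\theta)=\sup_s\mathbb E_{A\sim\pi_e(\cdot|s)}w(s,A)^\theta,\qquad B_*=\inf_{\theta>0}\Big(\frac{\mu(\theta)}{\gamma}\Big)^{1/\theta},\qquad p_*=\frac{\log B_*}{\log(1/\gamma)} .$$
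Jensen's inequality gives $\mu(\theta)\ge1$, and $1\le B_*\le\sup w$. The next theorem shows that $B_*$ is the correct replacement for $B$ (proof in Appendix A.8).

**Theorem 6.** *Assume $B_*<\infty$.*

*(a) Fix $b>B_*$. Run TOPP with $\eta=0$, with $b$ in place of $B$, and with $Z\mathbf 1\{Z\le b^h\}$ in place of $Z$. Then Theorems 1 and 2 hold with $b$ in place of $B$.*

*(b) Suppose the state space is $\mathbb R$ and the law of $w(s,A)$ under $\pi_e(\cdot|s)$ does not depend on $s$. For every $p\in(1,p_*)$, there is a regular environment in which the conclusion of Theorem 3 holds with $\sqrt{\bar\eta^{\,1-p}/n}$ in place of $r_n(\eta)$, where $\bar\eta=\max(\eta,n^{-1/(1+p)})$. The constants may depend on $p$ and the policies.*

For the policies in (b), root-$n$ coverage and convergence to the oracle are therefore compatible if $B_*\gamma<1$, and incompatible if $B_*\gamma>1$. In the latter case, the optimal exponent for $d(\hat C)$ is $1/(1+p_*)$.

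## 4 Synthetic Examples

These examples are computed from the theorems, and no simulation is involved.

**(1) Exploration around the target.** Suppose the behavior policy follows a deterministic target with probability $1/B$. The parametric rate is attainable exactly when this probability exceeds $\gamma$. If $\gamma=0.9$ and $1/B=0.729$, then $p=3$. The optimal distance is $n^{-1/4}$ and the optimal excess length is $n^{-2/7}$.

As a rough comparison, rejection sampling on the first $t$ steps keeps about $nB^{-t}$ trajectories. Balancing its sampling error against the truncation error $\gamma^t$ suggests the slower rate $n^{-1/(2+p)}=n^{-1/5}$.

**(2) Shifted Gaussian doses.** Let the policies be Gaussian with a common variance and a constant mean shift, with one-step Kullback–Leibler divergence $D>0$. Here $B=\infty$, but $\log\mu(\theta)=D\theta(1+\theta)$. Hence $\log B_*=D+2\sqrt{D\log(1/\gamma)}$, and the threshold for prediction is
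$$D=(3-2\sqrt2)\log(1/\gamma).$$
Since $\mathbb E_bW_t^2=e^{2Dt}$, the value estimator of Section 3.3 has finite variance whenever $D<\log(1/\gamma)$. Root-$n$ evaluation thus tolerates a divergence at least $3+2\sqrt2\approx5.8$ times as large as root-$n$ prediction does.

## 5 Related Work

**Off-policy evaluation.** Per-decision importance sampling is due to Precup et al. (2000), and (3) applies it to increments of coverage. Huang et al. (2022) give minimax bounds for the return distribution function at a fixed horizon $H$. Their bounds are governed by $\mathbb E_bW_H^2$, which typically diverges with $H$. Hu and Wager (2023) find polynomial minimax rates for long-run average rewards under partial observability, determined by overlap and mixing.

**Conformal prediction.** Off-policy PIs were developed by Taufiq et al. (2022), Zhang et al. (2023) and Foffano et al. (2023). Park et al. (2022) and Wan et al. (2025) obtain PAC validity by rejection sampling. The closest infinite-horizon work is Gan et al. (2025). Its marginal coverage bound is asymptotic and includes the error of a fitted return model.

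Pournaderi (2026) and Isaev et al. (2026) prove root-$n$ lower bounds for calibration under a known covariate shift. Pournaderi's upper bounds replace the supremum of the ratio by a tail average, an idea related to $B_*$. Min et al. (2026) show that randomization can shorten PIs in misleading ways. The criterion $d$ guards against this, and our optimal length rates use $\eta\to0$.

**Techniques.** Telescoping a smoothed indicator comes from multilevel Monte Carlo (Giles et al., 2015), as does refining only undecided samples (Elfverson et al., 2016). Our test uses the logarithmic smoothing of Sakhi et al. (2024), and the ordered selection of $\hat\tau$ follows Bates et al. (2021). The lower bounds use Le Cam's method and a Bayesian argument. To our knowledge, the trade-off (2), its matching lower bound, the necessity of randomization and the threshold $B_*\gamma=1$ are new.

## 6 Conclusion

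The efficiency guarantees of PACOPP extend to all discounted problems with ratio bound $B$ precisely when $B\gamma<1$. Otherwise, tighter coverage requires moving away from the oracle, and TOPP achieves the best possible exchange between the two.

We assumed a known behavior policy and did not optimize constants as $\gamma\to1$. The lower bounds use rich state spaces, so they do not exclude faster rates in finite or parametric models. For a general pair of policies, the full trade-off curve remains open.

## Appendix A: Proofs of the Main Results

### A.1 Proof of (2)

Since $B^t=\gamma^{-pt}$, the condition $B^t\ge n\omega_t$ is equivalent to $\gamma^t\le x_*:=(n\bar\eta)^{-1/p}$. Hence $\gamma x_*<\gamma^h\le x_*\le\bar\eta$. If $\eta<\bar\eta$, then $x_*=\bar\eta$, so replacing $\eta$ by $\bar\eta$ changes each $\omega_t$ with $t\le h$ by a factor of at most $1/\gamma$. Thus
$$n\,r_n(\eta)^2\asymp\sum_{t:\,\gamma^t\ge\bar\eta}\gamma^{(1-p)t}+\frac1{\bar\eta}\sum_{t\le h:\,\gamma^t<\bar\eta}\gamma^{(2-p)t}.$$
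The first term has order $1$, $\log(e/\bar\eta)$ or $\bar\eta^{1-p}$ when $p<1$, $p=1$ or $p>1$, respectively. For $p<2$, the second term is $O(\bar\eta^{1-p})$. For $p=2$, the total has order $\bar\eta^{-1}\log(e\bar\eta/x_*)$. For $p>2$, the summands grow geometrically and the total has order $x_*^{2-p}/\bar\eta=nx_*^2$. ∎

### A.2 Proof of Proposition 1

Write $\phi=\phi_\tau$, $D_0=\phi(Y_0)$ and $D_t=\phi(Y_t)-\phi(Y_{t-1})$. These are nonnegative, because $\phi$ and $t\mapsto Y_t$ are nonincreasing. The weight $W_t$ is the density of $\mathbb P_e$ with respect to $\mathbb P_b$ on the history up to $S_t$, and this history determines $D_0,\dots,D_t$. Therefore
$$\mathbb E_bZ=\sum_{t\le h}\mathbb E_eD_t=\mathbb E_e\phi(Y_h)\le F_\eta(\tau).$$

Now put
$$Q_t=\phi(Y)-\phi(Y+\gamma^t)=\mathbb P(Y\le\tau+\eta U<Y+\gamma^t\mid Y).$$
Then $Q_t\le\gamma^t/\omega_t$, and conditioning on $U$ gives $\mathbb E_eQ_t\le M\gamma^t$. The bias is at most $\mathbb E_eQ_h\le Mr_n(\eta)$.

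For $s\ge1$ we have $D_s\le\sum_{t=s}^hD_t\le Q_{s-1}$. Consequently,
$$\mathbb E_bZ^2\le2\sum_{s\le t\le h}\mathbb E_e[W_sD_sD_t]\le2+2\sum_{s=1}^hB^s\,\mathbb E_eQ_{s-1}^2\le2+2MB\sum_{t<h}\frac{B^t\gamma^{2t}}{\omega_t}.$$
The claim follows because $nr_n(\eta)^2\ge1$. ∎

### A.3 Proof of Theorem 1

Markov's inequality for $\prod_i(1+\lambda Z_i(\tau))$, with $n\lambda=1/r$, gives
$$\mathbb P(\tau\text{ passes})\le\delta\exp\{[F_\eta(\tau)-(1-\epsilon)]/r\}.\tag{5}$$
Let $\tau^\circ$ be the largest grid value with $F_\eta(\tau^\circ)<1-\epsilon$. If there is none, the output always has the required coverage. Otherwise $\tau^\circ<2$, since $F_\eta(2)=1$. The event $L(\hat C)>\epsilon$ forces $\hat\tau\le\tau^\circ$, and then $\tau^\circ$ passes. By (5), this has probability at most $\delta$. ∎

### A.4 Proof of Theorem 2

The function $F_\eta(\tau)=\mathbb EF_0(\tau+\eta U)$ is $M$-Lipschitz. It has slope at least $m$ within distance $3\rho/4$ of $\tau^*$, and $F_\eta(\tau^*-\eta)\le1-\epsilon\le F_\eta(\tau^*+\eta)$. So $\tau_\eta$ exists, is unique, and lies within $\eta$ of $\tau^*$. In the Lipschitz case, $\mathbb EU=0$ gives $F_\eta(\tau^*)-F_0(\tau^*)=O(\eta^2)$, and hence $\tau_\eta-\tau^*=O(\eta^2)$.

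Since $|Y|\le1$, we have $\rho\le1$ and $|\tau_\eta|<2$. For $\tau\in[-2,2]$, it follows that
$$|F_\eta(\tau)-(1-\epsilon)|\ge m\min(|\tau-\tau_\eta|,\rho/2)\ge m'|\tau-\tau_\eta|,\qquad m'=m\rho/8 .$$
By (5), a grid value $\tau<\tau_\eta$ passes with probability at most $e^{-m'(\tau_\eta-\tau)/r}$.

For a grid value $\tau>\tau_\eta$, apply Markov's inequality to $\prod_i(1+\lambda Z_i)^{-1}$, using $(1+z)^{-1}\le1-z+z^2$ for $z\ge0$. With Proposition 1, this yields
$$\mathbb P(\tau\text{ fails})\le\frac1\delta\exp\Big\{\frac{1-\epsilon-\mathbb E_bZ}{r}+\frac{\mathbb E_bZ^2}{nr^2}\Big\}\le Ce^{-m'(\tau-\tau_\eta)/r}.$$

Let $x\ge1$. If $\hat\tau<\tau_\eta-xr$, some grid value below $\tau_\eta-xr$ passes. If $\hat\tau>\tau_\eta+xr$, some grid value above $\tau_\eta+(x-1)r$ fails. The grid has spacing $r$, so both union bounds are geometric series of size at most $Ce^{-m'x}$. Finally, $|L(\hat C)-\epsilon|\le M|\hat\tau-\tau_\eta|$. Adjusting $c$ and $C$ covers all $x\ge0$. ∎

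### A.5 Proof of Theorem 3

We need a testing lemma and some facts about $\mathcal M_0$.

**Lemma 1.** *Let $\mathcal M$ and $\mathcal M'$ have the same constant initial state, and target return densities $g$ and $g+u$. Suppose their laws for one logged trajectory satisfy $\chi^2(\mathbb P_b'\|\mathbb P_b)\le\alpha^2/n$. Let $C^{\rm or}$ be the oracle of $\mathcal M$, and put*
$$\Delta=-\int_{C^{\rm or}}u-\eta\|u\|_\infty .$$
*Then every $(\epsilon,\delta)$-PAC procedure satisfies $\mathbb P[d(\hat C)\le\eta,\ L(\hat C)>\epsilon-\Delta]\le\delta+\alpha$ in $\mathcal M$.*

*Proof.* Let $\psi(y)=\mathbb P(y\in\hat C\mid\mathcal D)$, so that $d(\hat C)=\int|\psi-\mathbf 1_{C^{\rm or}}|$. On the stated event, the miscoverage of the same output in $\mathcal M'$ is
$$L(\hat C)-\int\psi u\ge L(\hat C)+\Delta>\epsilon .$$
The event therefore has probability at most $\delta$ in $\mathcal M'$. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, the two laws of $\mathcal D$ differ by at most $\alpha$ in total variation. ∎

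In $\mathcal M_0$, let $f_t$ be the density of $G_t$ for $t\ge1$. Put $G_t'=(G-G_t)/\gamma^t\in[0,1]$, so that $(R_t,G_t')$ is independent of $G_t$. By symmetry, $C^{\rm or}=[1-q,q]$ for some $q\in(1/2,1)$. Let $\kappa=f(q)$.

**Lemma 2.** *(a) The densities $f_t$ and $f$ are uniformly bounded and uniformly Lipschitz on $\mathbb R$, and $f_t\to f$ uniformly.*

*(b) We have $f>0$ on $(0,1)$ and $C^{\rm or}=\{f\ge\kappa\}$. For small $z>0$, $\mathcal L\{|f-\kappa|\le z\}\le Cz$.*

*(c) If $g$ is integrable and $g\ge c_0>0$ on $[y-\gamma^t,y]$, then*
$$\mathbb E\Big[(R_t-\tfrac12)\int_{y-\gamma^tG_t'}^\infty g\Big]\ge\frac{(1-\gamma)c_0\gamma^t}{20}.$$

*Proof.* (a) Each density is the convolution of the bounded Lipschitz function $f_1$ with a probability law. Also, $f(y)=\mathbb Ef_t(y-\gamma^tG_t')$.

(b) Call a density $g$ *$v$-strongly log-concave* if $g(y)e^{y^2/(2v)}$ is log-concave. The convolution of a $v_1$- and a $v_2$-strongly log-concave density is $(v_1+v_2)$-strongly log-concave (Saumard and Wellner, 2014). The reward density $6y(1-y)$ has $v=1/8$, and $(1-\gamma)^2\sum_j\gamma^{2j}\le1$. So each $f_t$, and hence $f$, is $1/8$-strongly log-concave.

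The set $\{f>0\}$ is then an interval. It contains $(0,1)$, since $0$ and $1$ belong to the support of $G$. The function $f(y)e^{4(y-1/2)^2}$ is log-concave and symmetric about $1/2$, so it is nonincreasing for $y\ge1/2$. Thus $f$ is strictly decreasing on $[1/2,1]$, and $|f(y)-\kappa|\ge c\min(|y-q|,1)$ for $y\ge1/2$. Symmetry completes the argument.

(c) Given the later rewards, the integral is a function of $R_t$ with slope at least $(1-\gamma)c_0\gamma^t$. Its covariance with $R_t$ is at least this slope times $\operatorname{Var}R_t=1/20$. ∎

*Step 1: perturbing one time step.* Choose $\rho\in(0,q-1/2)$ such that $f\ge\kappa/2$ on $[q-\rho,q+\rho]$. Let $K\ge2$ be a constant, fixed below. Take $t_0\ge1$ such that $K\gamma^{t_0}\le\rho$ and $f_t\ge\kappa/4$ on this interval for all $t\ge t_0$. Set $\eta_0=\gamma^{t_0}$, so that $K\omega_t\le\rho$ for $t\ge t_0$. For such $t$, define
$$\zeta_t(y)=\Big(1-\frac{|y-q|}{K\omega_t}\Big)_+,\qquad I_t=\mathbf 1\{A_0=\dots=A_{t-1}=1\},\qquad \xi_t=I_t\,\zeta_t(G_t)\,(R_t-\tfrac12).$$
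The $\xi_t$ are martingale differences under either policy, and
$$|\xi_t|\le\tfrac12,\qquad \mathbb E_b\xi_t^2\le CK\omega_tB^{-t}.\tag{6}$$

Under $\mathbb P_e$ we have $I_t=1$. The signed measure $\mathbb E_e[\xi_t;\,G\in dy]$ therefore has density
$$u_t(y)=\mathbb E[(R_t-\tfrac12)\,g_t(y-\gamma^tG_t')],\qquad g_t=f_t\zeta_t .$$
By Lemma 2(a), $g_t$ has Lipschitz constant at most $C_1/(K\omega_t)$, with $C_1$ independent of $K$. Since $R_t-\frac12$ is centered, we may subtract $g_t(y)$ from the second factor. This gives $\|u_t\|_\infty\le C_1\gamma^t/(K\omega_t)$, and so $\eta\|u_t\|_\infty\le C_1\gamma^t/K$.

The function $u_t$ integrates to zero and vanishes below $q-\rho$. Hence $-\int_{C^{\rm or}}u_t=\int_q^\infty u_t$. Since $g_t\ge\kappa/8$ on $[q-\gamma^t,q]$, Lemma 2(c) bounds this integral below by $2c_1\gamma^t$, where $c_1=(1-\gamma)\kappa/320$. Fixing $K=\max(2,C_1/c_1)$, we obtain
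$$-\int_{C^{\rm or}}u_t-\eta\|u_t\|_\infty\ge c_1\gamma^t.\tag{7}$$

*Step 2: combining the time steps.* Since $(B/\gamma)^h\ge n$, we have $h\ge t_0$ for large $n$, uniformly in $\eta$. Define $\tilde r$ like $r_n(\eta)$ in (1), but summing over $t_0\le t\le h$. The summands with $t\le t_0$ equal $(B\gamma)^t$, so $\tilde r\ge c\,r_n(\eta)$. For a small constant $c_2$, set
$$a_t=c_2\alpha\,\frac{B^t\gamma^t}{n\,\omega_t\,\tilde r}\quad(t_0\le t\le h),$$
and $a_t=0$ otherwise. Then
$$\sum_ta_t\gamma^t=c_2\alpha\tilde r,\qquad \sum_ta_t^2\omega_tB^{-t}=\frac{c_2^2\alpha^2}{n}.\tag{8}$$
The sequence $B^t/\omega_t$ grows by a factor of at least $B$ per step. By minimality of $h$, also $B^h/\omega_h\le Bn/\gamma$. Thus $\sum_{t\le h}B^t/\omega_t\le Cn$. The Cauchy–Schwarz inequality and (8) now give $\sum_ta_t\le Cc_2$, which is at most $1$ for small $c_2$.

*Step 3: the alternative environment.* The martingale $\Lambda_t=1+\sum_{s<t}a_s\xi_s$ stays in $[1/2,3/2]$. Define $\mathcal M'$ by multiplying the density of $R_t$ by $\Lambda_{t+1}/\Lambda_t$. This is a valid kernel, since the state contains the history.

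Under either policy, the trajectory likelihood ratio of $\mathcal M'$ to $\mathcal M_0$ is $\Lambda_{h+1}$. The target return density therefore changes by $u=\sum_ta_tu_t$. By orthogonality, (6) and (8),
$$\chi^2(\mathbb P_b'\|\mathbb P_b)=\sum_ta_t^2\,\mathbb E_b\xi_t^2\le CKc_2^2\alpha^2/n\le\alpha^2/n$$
for small $c_2$. By (7) and (8), Lemma 1 applies with $\Delta\ge c_1c_2\alpha\tilde r\ge c\,\alpha\,r_n(\eta)$. ∎

### A.6 Proof of Corollary 4

Let $s_n$ be the stated length rate, and put $\eta_n=\sqrt{s_n}$. By (2), $r_n(\eta_n)\asymp s_n$, and $r_n(0)$ has the order of the stated distance rate. All upper bounds follow from (4) with $\eta=0$ or $\eta=\eta_n$. For the lower bounds, work in $\mathcal M_0$ and fix $\alpha=(1-2\delta)/2$.

*Incompatibility.* If $d(\hat C)=o_{\mathbb P}(1)$, there are $\eta_n'\to0$ with $\mathbb P[d(\hat C)\le\eta_n']\to1$. By Theorem 3, $\epsilon-L(\hat C)\ge c\alpha r_n(\eta_n')$ with probability at least $1-\delta-\alpha-o(1)$. For $p\ge1$, (2) gives $\sqrt n\,r_n(\eta_n')\to\infty$. This proves (a).

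*Distance.* By (2), $r_n(\eta)\ge c\,r_n(0)$ uniformly over $\eta\le r_n(0)$. Also, $|L(\hat C)-\epsilon|\le\|f\|_\infty d(\hat C)$. Take $\eta=c'r_n(0)$ with $c'$ small. Then $d(\hat C)\le\eta$ implies the event in Theorem 3, so it has probability at most $\delta+\alpha<1$.

*Length.* With $\psi$ as in Lemma 1, the identity $C^{\rm or}=\{f\ge\kappa\}$ gives
$$\kappa\,\ell(\hat C)+L(\hat C)-\epsilon=\int(\psi-\mathbf 1_{C^{\rm or}})(\kappa-f)=\int|\psi-\mathbf 1_{C^{\rm or}}|\,|f-\kappa| .$$
The last integral is nonnegative. By Lemma 2(b), it is also at least $z(d(\hat C)-Cz)$ for small $z$.

Suppose that $L(\hat C)\le\epsilon$ and $\ell(\hat C)\le x$ for a small $x>0$. Nonnegativity gives $L(\hat C)\ge\epsilon-\kappa x$, and taking $z=\sqrt x$ gives $d(\hat C)\le(\kappa+C)\sqrt x$. For $x=c's_n$ with $c'$ small, these imply the event in Theorem 3 at $\eta=\eta_n$. Adding the probability that $L(\hat C)>\epsilon$, we get $\mathbb P[\ell(\hat C)\le c's_n]\le2\delta+\alpha<1$. ∎

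### A.7 Proof of Theorem 5

Take $h$ from (1) with $\eta=0$. Put $x=\gamma^h\asymp n^{-1/(1+p)}$ and $a=1/\log n$. For integers $0\le j\le1/x$, let $E_j=\{jx\le G_h<(j+1)x\}$. Draw independent $\vartheta_j\sim\mathrm U[-1,1]$. Obtain $\mathcal M_\vartheta$ from $\mathcal M_0$ by multiplying the density of $R_h$ by
$$1+a\,I_h\,(R_h-\tfrac12)\sum_j\vartheta_j\mathbf 1_{E_j}.$$
The target return density then lies between $(1-a/2)f$ and $(1+a/2)f$.

Let $N_j$ count the logged trajectories in $E_j$ with $I_h=1$. It is binomial with mean at most $CnB^{-h}x\le C$. A union bound gives $\max_jN_j\le\log n$ with probability $1-o(1)$. The likelihood factorizes over $j$, so the $\vartheta_j$ are independent given $\mathcal D$. On this event, each posterior density is at most
$$\frac12\Big(\frac{1+a/2}{1-a/2}\Big)^{\log n}\le C .$$

An interval with endpoints $y_1\le y_2$ has miscoverage
$$L_\vartheta=L_0+a\sum_j\vartheta_j[v_j(y_2)-v_j(y_1)],\qquad v_j(y)=\mathbb E[\mathbf 1_{E_j}(R_h-\tfrac12)\mathbf 1\{G>y\}],$$
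where the expectation is taken in $\mathcal M_0$. Here $v_j(y)=0$ unless $jx\le y\le(j+2)x$, so at most three of the $v_j(y)$ are nonzero. By Lemma 2, applied with $g=f_h$, we have $\sum_jv_j(y)\ge cx$ for large $n$, uniformly on any fixed compact subset of $(0,1)$.

Since $|L_\vartheta-L_0|\le a$, for large $n$ we need only consider outputs with $L_0\in[\epsilon/2,(1+\epsilon)/2]$. Such an interval has length bounded below by a constant, so $y_2-y_1>2x$. One of its tails has $f$-probability in $[\epsilon/4,(1+\epsilon)/2]$, so the corresponding endpoint lies in a fixed compact subset of $(0,1)$. Hence some index $j$, determined by $\mathcal D$, satisfies $|v_j(y_2)-v_j(y_1)|\ge cx/3$.

Conditioning on $\mathcal D$ and the other coordinates of $\vartheta$, we obtain
$$\mathbb P[|L_\vartheta-\epsilon|<c'ax]\le Cc'+o(1)\le1/2$$
for small $c'$. This bound is an average over $\vartheta$, so it holds for at least one value of $\vartheta$. ∎

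### A.8 Proof of Theorem 6

**(a)** Choose $\theta>0$ with $\mu(\theta)\le\gamma b^\theta$. Under $\mathbb P_e$, the process $W_t^\theta/\mu(\theta)^t$ is a nonnegative supermartingale. Since $\mu(\theta)\ge1$, the maximal inequality gives
$$\mathbb P_e\big(\max_{s\le t}W_s>b^t\big)\le\mu(\theta)^tb^{-\theta t}\le\gamma^t .$$
Let $T=\inf\{t:Y_t\le\tau\}$. For $\eta=0$, the modified statistic is $\tilde Z=W_T\mathbf 1\{T\le h,\,W_T\le b^h\}$. Its mean under $\mathbb P_b$ is $\mathbb P_e(T\le h,\,W_T\le b^h)\le F_0(\tau)$, which is all that Appendix A.3 requires.

Under the density bound, $\mathbb P_e(Y\le\tau,\,T>t)\le M\gamma^t$. So the bias is at most $(M+1)\gamma^h$, and $\mathbb P_e(T\le h,\,W_T>b^t)\le(M+1)\gamma^t$ for every $t$. It follows that
$$\mathbb E_b\tilde Z^2=\mathbb E_e[W_T;\,T\le h,\,W_T\le b^h]\le1+(M+1)\sum_{t<h}b^{t+1}\gamma^t .$$
These are the bounds of Proposition 1 with $b$ in place of $B$, up to constants. Appendix A.4 now applies unchanged.

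**(b)** Under $\mathbb P_e$, the variables $\log w(S_t,A_t)$ are i.i.d. in every environment. For i.i.d. real variables $X_i$, Cramér's theorem (Cerf and Petit, 2011) states that
$$\frac1k\log\mathbb P\Big(\sum_{i\le k}X_i\ge kz\Big)\to\inf_{\theta\ge0}\{\log\mathbb Ee^{\theta X_1}-\theta z\}.$$
Put $b=\gamma^{-p}$ and $\nu=p/p_*<1$, so that $b=B_*^\nu$. From $\mu(\theta)\ge\max(1,\gamma B_*^\theta)$, we get $\mu(\theta)\ge\gamma^\nu b^\theta$. At $z=\log b$, the limit is therefore at least $\nu\log\gamma>\log\gamma$. We can thus fix $k$ such that $\mathbb P_e(W_k\ge b^k)\ge\beta:=\gamma^k$.

Divide time into blocks of length $k$. A block *succeeds* if its product of ratios is at least $b^k$ and an independent coin, with heads probability $\beta/\mathbb P_e(W_k\ge b^k)$, lands heads. Given the past, a block succeeds with probability exactly $\beta$ under $\pi_e$. Under $\pi_b$, this probability is at most $\beta b^{-k}=\beta^{1+p}$.

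Let $q=1-\epsilon/2$, $\rho=\beta\min(\epsilon,1-\epsilon)/2$ and $J_j=[q-\rho\beta^j,\,q+\rho\beta^j]$. Starting from a constant state, the environment behaves as follows.

- With probability $1-2\rho$, it draws $y$ uniformly from $[0,1]\setminus J_0$ and pays $y$ at every step.
- Otherwise it pays $q$ until the end of the first failed block. If exactly $j$ blocks succeeded, it then draws $y$ uniformly from $J_j\setminus J_{j+1}$ and pays $q+(y-q)/\beta^{j+1}\in[0,1]$ forever after.

The state records the time, the phase, the current block product and the payment, encoded in $\mathbb R$. In both cases $G=y$. Under $\pi_e$, the branch with exactly $j$ successes has probability $2\rho\beta^j(1-\beta)=\mathcal L(J_j\setminus J_{j+1})$. Thus $G$ is uniform on $[0,1]$, and the environment is regular.

For small $\bar\eta$, let $j\ge0$ be the largest integer with $\rho(1-\beta)\beta^j\ge2\bar\eta$. Then $\bar\eta\le\beta^j\le C\bar\eta$, and
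$$a:=\alpha\,(n\beta^{j(1+p)})^{-1/2}\le1 .$$
Define $\mathcal M'$ by multiplying the density of $y$ on branch $j$ by $1+a\operatorname{sign}(y-q)$. Under $\pi_b$, this branch has probability at most $\beta^{j(1+p)}$, so $\chi^2(\mathbb P_b'\|\mathbb P_b)\le\alpha^2/n$. The change $u$ in the target return density satisfies $\|u\|_\infty=a$ and $-\int_{C^{\rm or}}u=a\rho(1-\beta)\beta^j\ge2a\bar\eta$. Lemma 1 therefore applies with
$$\Delta\ge a\bar\eta\ge c\,\alpha\sqrt{\bar\eta^{\,1-p}/n},$$
which proves (b).

Finally, suppose $B_*\gamma>1$. The first two lower-bound arguments of Appendix A.6 give incompatibility, and a distance lower bound of order $n^{-1/(1+p)}$, for every $p\in(1,p_*)$. Letting $p\uparrow p_*$ here and $b\downarrow B_*$ in (a) identifies the exponent $1/(1+p_*)$. If instead $B_*\gamma<1$, part (a) with $b\in(B_*,1/\gamma)$ gives the rate $n^{-1/2}$ for both coverage and distance. ∎
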